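# A SHORT PROOF OF THE MISCLUSTERING BOUND FOR PARTIAL CORRELATION NETWORK MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brownlees, Guðmundsson and Lugosi showed that spectral clustering of the sample covariance matrix misclusters a fraction $O(n/T+\log n/(n\rho_n))$ of the series in a partial correlation network, with high probability. We give a short proof under the conditions their argument uses: a fixed number of well-separated communities, lower bounds on expected degrees and vertex weights, stretched-exponential tails and mixing rates, and $T=\Omega(n^{2/\gamma-1})$. The proof needs no sharp bound on the spectral norm of the sampling error. Beyond elementary facts, it uses only the Golden–Thompson inequality and Davydov's covariance inequality.

## 1 Introduction

Large panels of time series often contain groups that move together, while the network responsible for the groups is hidden. Brownlees, Guðmundsson, and Lugosi (2022), hereafter BGL, model this by letting a latent block model with edge density $\rho_n$ determine the precision matrix of $n$ series. Their Blockbuster algorithm estimates the groups from $T$ observations, and their main theorem bounds the fraction of series it misclusters.

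Their proof establishes that the sample and population precision matrices are close in spectral norm. This takes two separate concentration theorems, proved in an online appendix. One concerns the graph Laplacian. The other gives the rate $\sqrt{n/T}$ for the sample covariance matrix. It rests on the Bernstein inequality of Merlevède, Peligrad, and Rio (2011), whose proof combines Cantor-type blocking, dyadic induction, adaptive truncation and coupling.

In this work we show that much less information suffices. The sharp rate is needed only along the $k$ population eigenvectors, where Chebyshev's inequality provides it. For the rest of the spectrum, a one-sided bound with no particular rate is enough. We obtain that bound from a short stopping argument, and the same argument handles the graph. The assumptions are those of BGL, including the regularity conditions on the graph that their proof uses and that we list in Assumption 1.

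Three lines of earlier research are relevant. The first is spectral clustering. Our deterministic steps are the standard ones of Davis and Kahan (1970), Rohe, Chatterjee, and Yu (2011), Qin and Rohe (2013) and Lei and Rinaldo (2015), and we reprove them in full. The second is matrix concentration. Lemma 2 is the argument of Ahlswede and Winter (2002) with a stopping time, a device familiar from matrix martingales (Oliveira, 2009; Tropp, 2011). Finer inequalities under $\beta$- and $\tau$-mixing are due to Banna, Merlevède, and Youssef (2016) and Han and Li (2020). The third is community detection on unobserved graphs in other models; see Schaub, Segarra, and Tsitsiklis (2020) and Guðmundsson and Brownlees (2021). The closest recent paper is Martin, Agterberg, Cucuringu, Luati, and Sanna Passino (2026). It treats Gaussian vector autoregressions through the inequality of Banna et al., and its sampling term has an extra logarithm. We know of no earlier proof of the BGL theorem other than the original.

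Section 2 states the model and the results, and Section 3 concludes. Appendix A contains all the proofs.

## 2 Methodology

We recall the model of BGL. The vertices $1,\dots,n$ are split into communities $\mathcal V_1,\dots,\mathcal V_k$ of sizes $n_1,\dots,n_k$, each consisting of consecutive integers. The $n\times k$ membership matrix is $Z$.

**Definition 1** (Generalised Stochastic Block Model). *Let $B$ be a symmetric $k\times k$ matrix with non-negative entries. Let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ contain vertex weights that sum to one in each community. Vertices $i\in\mathcal V_s$ and $j\in\mathcal V_v$, $i\le j$, are joined with probability $\theta_i\theta_j[B]_{sv}\le1$. Each edge has a random weight in $(0,\bar w]$ with mean $\mu$. All edges and weights are independent.*

Call this graph $\mathcal G$. Let $A$ be its weighted adjacency matrix, $D$ the diagonal matrix of row sums of $A$, and $L=I-D^{-1/2}AD^{-1/2}$. At an isolated vertex we set the entry of $D^{-1/2}$ to zero. For constants $\phi,\sigma^2>0$, put
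$$K=(I+\phi L)/\sigma^2 .$$

**Definition 2** (Stochastic Block Partial Correlation Model). *Conditionally on $\mathcal G$, the $n$-dimensional process $\{Y_t\}$ is stationary with mean zero and covariance matrix $\Sigma=K^{-1}$.*

### 2.1 The Blockbuster Algorithm

The input is $Y_1,\dots,Y_T$ and $k$.

1. Form $\hat\Sigma=T^{-1}\sum_tY_tY_t'$.
2. Collect orthonormal eigenvectors for its $k$ largest eigenvalues in the columns of $\hat U$.
3. Scale the non-zero rows of $\hat U$ to unit length to obtain $\hat X$.
4. Find $\hat C$ minimising $\|\hat X-\hat C\|_F$ among $n\times k$ matrices with at most $k$ distinct rows. Group the vertices according to their rows in $\hat C$.

### 2.2 Theory

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. "With high probability" means with probability tending to one as $n\to\infty$. The parameters $k,\phi,\sigma^2,\bar w$ and the constants in the assumptions are fixed. The letter $C$ denotes constants depending only on them.

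Let $\mathcal A=\mathbb EA=\mu\Theta ZBZ'\Theta$. Build $\mathcal D,\mathcal L,\mathcal K$ from $\mathcal A$ as $D,L,K$ are built from $A$, and put $\Sigma_0=\mathcal K^{-1}$. With $b_s=\sum_v[B]_{sv}$, vertex $i\in\mathcal V_s$ has expected degree $d_i=\mu\theta_ib_s$. Define
$$\delta=\min_i d_i,\qquad [\bar B]_{sv}=[B]_{sv}/\sqrt{b_sb_v}.$$

**Assumption 1.** *(i) $B$ is positive definite and $\bar B\succeq\tau I$ for a constant $\tau>0$; (ii) $\delta=\Omega(n\rho_n)$, where $\rho_n=\Omega(\log n/n)$; (iii) $\min_i\theta_i=\Omega(1/n)$.*

BGL take $B$ positive definite with all entries proportional to one rate. Then $\bar B$ does not depend on $n$, so (i) holds. The lower bounds on $\delta$ and $\theta_i$ are not displayed in their Assumption 1, but both are invoked in their proof of Theorem 1, as $d_{\min}=\Omega(n\rho_n)$ and $\|\mathcal N\|=O(\sqrt n)$. Some such condition is unavoidable. Otherwise half of the vertices could have weights so small that they are isolated with high probability.

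Let the columns of $\mathcal U$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\Sigma_0$, and let $\mathcal X$ be the row-normalised version of $\mathcal U$. Define the positive constants
$$\ell=\frac{\sigma^2}{1+\phi},\qquad g=\frac{\sigma^2}{1+\phi-\phi\tau}-\ell .$$
The following fact is essentially Lemma 3.3 of Qin and Rohe (2013).

**Lemma 1.** *Under Assumption 1, $\Sigma_0$ has $k$ eigenvalues in $[\ell+g,\sigma^2]$, and the others equal $\ell$. Row $i$ of $\mathcal U$ has length $\sqrt{\theta_i}$, and $\mathcal X=ZV$ for an orthogonal matrix $V$.*

The conditions on the data concern the isotropic vectors $\xi_t=\Sigma^{-1/2}Y_t$. The mixing coefficient of two $\sigma$-algebras is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E$ in the first and $F$ in the second. Let $\alpha(m)$ be the supremum over $r$ of this coefficient for $\sigma(\xi_t:t\le r)$ and $\sigma(\xi_t:t\ge r+m)$, computed conditionally on $\mathcal G$.

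**Assumption 2.** *There are constants $c_1,c_2,c_3,\gamma_1,\gamma_2>0$ such that (i) $\alpha(m)\le e^{-c_1m^{\gamma_1}}$ for $m\ge1$; (ii) $\mathbb P(|x'\xi_t|>s\mid\mathcal G)\le c_3e^{-(s/c_2)^{\gamma_2}}$ for all $t$, all $s>0$ and all unit vectors $x$; (iii) $\gamma<1$, where $1/\gamma=1/\gamma_1+1/\gamma_2$.*

Take a singular value decomposition $\mathcal U'\hat U=O_1\Psi O_2'$ and let $\mathcal O=O_1O_2'$.

**Theorem 1** (Concentration). *In the model of Definition 2, let Assumptions 1 and 2 hold and let $T=\Omega(n^{2/\gamma-1})$. Then, with high probability,*
$$\frac1n\|\hat X-\mathcal X\mathcal O\|_F^2\le C\Big(\frac nT+\frac{\log n}{n\rho_n}\Big).$$

The population centroids are the $k$ distinct rows of $\mathcal X\mathcal O$. By Lemma 1 they lie at distance $\sqrt2$ from one another. As in BGL, define
$$\mathcal M=\big\{i:\ \|[\hat C]_{i\bullet}-[\mathcal X\mathcal O]_{i\bullet}\|\ge1/\sqrt2\big\},$$
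where $[\,\cdot\,]_{i\bullet}$ denotes row $i$. For a vertex outside $\mathcal M$, the estimated centroid is strictly closer to its own population centroid than to any other. The main result, Theorem 2 of BGL, is as follows.

**Theorem 2** (Misclustered Vertices). *Under the conditions of Theorem 1, with high probability,*
$$\frac{|\mathcal M|}{n}\le C\Big(\frac nT+\frac{\log n}{n\rho_n}\Big).$$

### 2.3 Discussion

The saving over the original proof comes from never estimating $\|\hat\Sigma-\Sigma\|$ at its sharp rate. We prove only that
$$\hat\Sigma\preceq(1+o(1))\Sigma\qquad\text{and}\qquad\|(\hat\Sigma-\Sigma)\,\mathcal U\|_F^2\le Cn/T .$$
The first statement tolerates crude truncation and blocking, because it does not affect the final rate. The second involves just $k$ vectors, so it needs no exponential inequality. We also never invert $\hat\Sigma$ or bound the row lengths of $\hat U$ from below.

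The argument also allows shorter samples. Assumption 2(iii) and the condition on $T$ serve only to make $n/T$ and the probability (4) below tend to zero. Both may therefore be replaced by $T\ge n(\log T)^b$, for any fixed $b>4\max(2,1/\gamma_1,2/\gamma_2)$.

### 2.4 Community Detection with Common Factors

BGL also consider the covariance matrix $\Sigma=K^{-1}+QQ'$, where $Q=[q_1,\dots,q_R]$ holds the non-random loadings of a fixed number of factors. The algorithm then builds $\hat U$ from the eigenvectors of ranks $R+1,\dots,R+k$. We use their orthogonality conditions, and we state the dominance of the factors with a fixed margin.

**Assumption 3.** *(i) The $q_r$ are mutually orthogonal; (ii) $Q'\mathcal U=0$; (iii) $\min_r\|q_r\|^2\ge\sigma^2-\ell+c_4$ for a constant $c_4>0$.*

**Theorem 3** (Misclustered Vertices II). *In the factor model, let Assumptions 1–3 hold and let $T=\Omega(n^{2/\gamma-1})$. Then, with high probability,*
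$$\frac{|\mathcal M|}{n}\le C\Big(\frac nT\|\Sigma\|+\frac{\log n}{n\rho_n}\Big).$$

The corresponding bound in BGL has $\|\Sigma\|^2$ in place of $\|\Sigma\|$.

## 3 Conclusion

Under Assumptions 1 and 2 and the original sample size condition, the misclustering bound for Blockbuster follows from one stopped trace inequality and one variance calculation. The trace inequality controls the graph and keeps the unwanted sample eigenvalues low. The variance calculation supplies the rate $n/T$.

## A Proofs of Main Results

We use two textbook inequalities.

*Golden–Thompson* (Bhatia, 1997, Section IX.3). For real symmetric $M$ and $N$, $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$.

*Davydov* (Hall and Heyde, 1980, Corollary A.2). If real random variables $a,b$ are measurable with respect to two $\sigma$-algebras with mixing coefficient at most $\alpha$, then
$$|\mathrm{Cov}(a,b)|\le8\sqrt\alpha\,(\mathbb Ea^4\,\mathbb Eb^4)^{1/4}.\tag{1}$$

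**Proof of Lemma 1.** The matrix $H=\Theta^{1/2}Z$ has orthonormal columns, and $\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}=H\bar BH'$. Thus
$$\Sigma_0=\sigma^2\big((1+\phi)I-\phi H\bar BH'\big)^{-1}.$$
Since $\bar B$ is similar to a stochastic matrix, its eigenvalues lie in $[\tau,1]$. This gives the spectrum of $\Sigma_0$ and shows that $\mathcal U=HV$ with $V$ orthogonal. For $i\in\mathcal V_s$, row $i$ of $\mathcal U$ is therefore $\sqrt{\theta_i}\,[V]_{s\bullet}$. ∎

**Lemma 2.** *Let $M_1,\dots,M_m$ be random symmetric $p\times p$ matrices with $\|M_j\|\le1$ and $\mathbb E(M_j+M_j^2)\preceq v_jI$, where $v_j\ge0$. Suppose that for every $j$ the mixing coefficient of $\sigma(M_1,\dots,M_{j-1})$ and $\sigma(M_j)$ is at most $\alpha$. Then, for $x>0$,*
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jM_j\Big)>\sum_jv_j+x\Big)\le pe^{-x}+22\,mp^2\sqrt\alpha .$$

**Proof.** Put
$$W_j=\exp\Big(\sum_{i\le j}(M_i-v_iI)-xI\Big),\qquad F_j=\exp(M_j-v_jI).$$
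Then $\|F_j\|\le e$. Since $e^y\le1+y+y^2$ on $[-1,1]$, also $\mathbb EF_j\preceq e^{-v_j}(1+v_j)I\preceq I$.

Let $\nu$ be the first $j\in\{0,\dots,m\}$ with $\operatorname{tr}W_j>1$, and let $\nu=m$ if there is none. The event in the lemma implies $\operatorname{tr}W_\nu>1$. The matrix $\widetilde W_j=W_{j-1}\mathbf 1\{\nu\ge j\}$ is a function of $M_1,\dots,M_{j-1}$. It is positive semidefinite with trace at most one, so its entries lie in $[-1,1]$. By Golden–Thompson, and then (1) applied to each of the $p^2$ entries,
$$\begin{aligned}
\mathbb E\big[(\operatorname{tr}W_j-\operatorname{tr}W_{j-1})\mathbf 1\{\nu\ge j\}\big]
&\le\mathbb E\operatorname{tr}\big(\widetilde W_j(F_j-I)\big)\\
&\le\operatorname{tr}\big(\mathbb E\widetilde W_j\,(\mathbb EF_j-I)\big)+8e\,p^2\sqrt\alpha\ \le\ 22\,p^2\sqrt\alpha .
\end{aligned}$$
Summing over $j$ gives $\mathbb E\operatorname{tr}W_\nu\le pe^{-x}+22mp^2\sqrt\alpha$. Markov's inequality finishes the proof. ∎

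We apply Lemma 2 first to the graph. The passage from adjacency matrix to Laplacian follows Oliveira (2009) and Chung and Radcliffe (2011). Put $\varepsilon=\sqrt{\log n/\delta}$.

**Lemma 3.** *Under Assumption 1 there is a constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, then $\|K^{-1}-\Sigma_0\|\le C\varepsilon$ with probability at least $1-4/n$.*

**Proof.** Take $\varepsilon_0\le1/\bar w$. Suppose that $\Delta_r$ are independent centred symmetric $p\times p$ matrices with
$$\|\Delta_r\|\le\bar w/\delta,\qquad\sum_r\|\mathbb E\Delta_r^2\|\le k^2\bar w/\delta.\tag{2}$$
Lemma 2 with $M_r=\pm\delta\varepsilon\Delta_r$, $\alpha=0$ and $x=2\log n$ gives
$$\mathbb P\Big(\Big\|\sum_r\Delta_r\Big\|>(k^2\bar w+2)\,\varepsilon\Big)\le2p/n^2.\tag{3}$$

Note that $\mathrm{Var}([A]_{ij})\le\bar w[\mathcal A]_{ij}$. Hence, for each $i$, the scalars $\Delta_r=[A-\mathcal A]_{ir}/d_i$ satisfy (2). A union bound gives $\|\mathcal D^{-1}D-I\|\le C\varepsilon$ with probability at least $1-2/n$.

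Next let $\Delta=\mathcal D^{-1/2}(A-\mathcal A)\mathcal D^{-1/2}$ and $n_{sv}=\max(n_s,n_v)$. We have $[B]_{sv}\le\min(b_s,b_v)$ and $\mu b_s=\sum_{i\in\mathcal V_s}d_i\ge n_s\delta$. So for $i\in\mathcal V_s$ and $j\in\mathcal V_v$,
$$|[\Delta]_{ij}|\le\frac{\bar w}\delta,\qquad\mathbb E[\Delta]_{ij}^2\le\frac{\bar w[B]_{sv}}{\mu b_sb_v}\le\frac{\bar w}{\delta n_{sv}}.$$
For each $s\le v$, sort these pairs $\{i,j\}$ into $n_{sv}$ classes according to $i+j$ modulo $n_{sv}$. As in a round-robin schedule, a vertex belongs to at most one pair in each class. The classes split $\Delta$ into independent symmetric summands $\Delta_r$ with at most one non-zero entry per row. Each $\Delta_r^2$ is diagonal, with entries $[\Delta]_{ij}^2$ or zero, so (2) holds. By (3), $\|\Delta\|\le C\varepsilon$ with probability at least $1-2/n$.

On these two events, $J=(\mathcal D^{-1}D)^{1/2}$ satisfies $\|J-I\|\le C\varepsilon\le1/2$ if $\varepsilon_0$ is small. The matrix $P=I-L$ is symmetric and similar to a stochastic matrix, so $\|P\|\le1$. The identity $L-\mathcal L=JPJ-P-\Delta$ now gives
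$$\|L-\mathcal L\|\le3\|J-I\|+\|\Delta\|\le C\varepsilon.$$
Finally, $K^{-1}-\Sigma_0=K^{-1}(\mathcal K-K)\mathcal K^{-1}$, and both inverses have norm at most $\sigma^2$. ∎

Deleting the loops of $\mathcal G$ changes $\Delta$ and $\mathcal D^{-1}D$ by at most $\bar w/\delta\le C\varepsilon$ in norm. The lemma therefore also covers graphs without loops.

We turn to the sample. Let $S=T^{-1}\sum_t\xi_t\xi_t'$, so that $\hat\Sigma=\Sigma^{1/2}S\Sigma^{1/2}$. The cumulant estimate in part (ii) below is classical; see Andrews (1991, Lemma 1).

**Lemma 4.** *Let Assumption 2 hold and let $T=\Omega(n^{2/\gamma-1})$.*

*(i) There are numbers $\eta_n\to0$ such that $S\preceq(1+\eta_n)I$ with high probability.*

*(ii) For any vector $y$ determined by $\mathcal G$, $\|(S-I)y\|\le C\sqrt{n/T}\,\|y\|$ with high probability.*

**Proof.** We condition on $\mathcal G$. All the bounds are uniform in $\mathcal G$.

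(i) Let $h=\lfloor(T/n)^{1/4}\rfloor$. Since $\gamma<1$, $h$ grows at least as a positive power of $T$. Put
$$M_t=\frac{\xi_t\xi_t'}{nh^2}\,\mathbf 1\{\|\xi_t\|^2\le nh\},\qquad v=\frac{1+1/h}{nh^2}.$$
Then $0\preceq M_t\preceq I/h$, so $\mathbb E(M_t+M_t^2)\preceq(1+1/h)\,\mathbb EM_t\preceq vI$. Apply Lemma 2 with $x=\sqrt h$ to each residue class of $t$ modulo $h$. Also apply Assumption 2(ii) with $s=\sqrt h$ to each coordinate of each $\xi_t$. Outside an event of probability at most
$$hne^{-\sqrt h}+22\,Tn^2\sqrt{\alpha(h)}+c_3nTe^{-(\sqrt h/c_2)^{\gamma_2}}\longrightarrow0,\tag{4}$$
we have $\sum_tM_t\preceq(Tv+h^{3/2})I$ and no $\xi_t$ is truncated. As $nh^4\le T$, it follows that
$$S=\frac{nh^2}{T}\sum_tM_t\preceq\Big(1+\frac1h+\frac1{\sqrt h}\Big)I.$$

(ii) Assume $\|y\|=1$ and put
$$z_t=\xi_t\xi_t'y-y,\qquad\zeta=T^{-1/2}\sum_tz_t=\sqrt T(S-I)y,\qquad\Gamma=\mathbb E\zeta\zeta'.$$
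For a unit vector $x$, the variable $x'z_t$ is centred. By Assumption 2(ii) and Cauchy–Schwarz, each of its moments is bounded uniformly in $x$, $t$ and $n$. With the convention $\alpha(0)=1$, (1) gives $x'\Gamma x\le C\sum_{m\ge0}\sqrt{\alpha(m)}$. Hence $\|\Gamma\|\le C$ and $\mathbb E\|\zeta\|^2\le Cn$.

To bound the variance of $\|\zeta\|^2$ we use the fourth cumulant of centred variables,
$$\kappa(a,b,c,d)=\mathbb Eabcd-\mathbb Eab\,\mathbb Ecd-\mathbb Eac\,\mathbb Ebd-\mathbb Ead\,\mathbb Ebc,$$
which is symmetric and multilinear. Take one coordinate from each of $z_{t_1},\dots,z_{t_4}$. Arrange the times in increasing order and let $m$ be the largest gap between consecutive ones. If the variables after this gap are replaced jointly by an independent copy, $\kappa$ becomes zero. By (1), the replacement changes each moment in the formula by at most $C\sqrt{\alpha(m)}$. So the original cumulant is at most $C\sqrt{\alpha(m)}$ in absolute value.

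At most $24T(m+1)^3$ quadruples of times have largest gap $m$. Therefore
$$|\kappa(\zeta_i,\zeta_i,\zeta_j,\zeta_j)|\le\frac CT\sum_{m\ge0}(m+1)^3\sqrt{\alpha(m)}\le\frac CT,$$
and, since $\|\Gamma\|_F^2\le n\|\Gamma\|^2$,
$$\mathrm{Var}\big(\|\zeta\|^2\big)=\sum_{i,j}\Big(2[\Gamma]_{ij}^2+\kappa(\zeta_i,\zeta_i,\zeta_j,\zeta_j)\Big)\le Cn+\frac{Cn^2}T.$$
By Chebyshev's inequality, $\|\zeta\|^2\le\mathbb E\|\zeta\|^2+n\le Cn$ with probability at least $1-C/n-C/T$. ∎

**Proof of Theorem 1.** By Assumption 1(ii), $\varepsilon^2\le C\log n/(n\rho_n)$. Decrease $\varepsilon_0$ so that the bound $C\varepsilon_0$ of Lemma 3 is at most $g/4$. If $\varepsilon>\varepsilon_0$, the claim follows from $\|\hat X-\mathcal X\mathcal O\|_F^2\le4n$. So let $\varepsilon\le\varepsilon_0$. We work on the events of Lemmas 3 and 4, taking $y=\Sigma^{1/2}u$ for each of the $k$ columns $u$ of $\mathcal U$. Then
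$$\hat\Sigma\preceq(1+\eta_n)\Sigma\preceq(1+\eta_n)\big(\Sigma_0+\tfrac g4I\big).$$
By the min–max principle and Lemma 1, for large $n$ all but the top $k$ eigenvalues of $\hat\Sigma$ are at most $\ell+g/2$.

A column $u$ of $\mathcal U$ satisfies $\Sigma_0u=\lambda u$ with $\lambda\ge\ell+g$. Expanding $u$ in the eigenvectors of $\hat\Sigma$ gives
$$\frac g2\|(I-\hat U\hat U')u\|\le\|(\hat\Sigma-\lambda I)u\|\le\|\Sigma^{1/2}(S-I)\Sigma^{1/2}u\|+\|K^{-1}-\Sigma_0\|.\tag{5}$$
Since $\|\Sigma\|\le\sigma^2$, the right side is at most $C(\sqrt{n/T}+\varepsilon)$. The singular values in $\Psi$ lie in $[0,1]$, so
$$\|\hat U-\mathcal U\mathcal O\|_F^2=2\operatorname{tr}(I-\Psi)\le2\operatorname{tr}(I-\Psi^2)=2\|(I-\hat U\hat U')\,\mathcal U\|_F^2\le C\Big(\frac nT+\varepsilon^2\Big).$$

For vectors $a$ and $b\ne0$, the triangle inequality gives $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$, with $a/\|a\|$ read as zero if $a=0$. Applying this row by row and using Lemma 1,
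$$\|\hat X-\mathcal X\mathcal O\|_F^2\le\frac{4}{\min_i\theta_i}\|\hat U-\mathcal U\mathcal O\|_F^2 .$$
Assumption 1(iii) completes the proof. ∎

**Proof of Theorem 2.** The matrix $\mathcal X\mathcal O$ has $k$ distinct rows, so $\|\hat X-\hat C\|_F\le\|\hat X-\mathcal X\mathcal O\|_F$. Hence
$$|\mathcal M|\le2\|\hat C-\mathcal X\mathcal O\|_F^2\le8\|\hat X-\mathcal X\mathcal O\|_F^2,$$
and Theorem 1 applies. ∎

**Proof of Theorem 3.** As before, we may assume that the bound of Lemma 3 is at most $\min(g,c_4)/4$. By Assumption 3, $\Sigma_0+QQ'$ has eigenvalues $\ell+\|q_r\|^2\ge\sigma^2+c_4$ on the column space of $Q$. It agrees with $\Sigma_0$ on the orthogonal complement. Lemma 4(i) therefore shows that, with high probability, all but the top $R+k$ eigenvalues of $\hat\Sigma$ are at most $\ell+g/2$.

Apply Lemma 4(ii) also to an orthonormal basis of the column space of $\Sigma^{1/2}Q$. For large $n$, every unit vector $x$ in the column space of $Q$ then satisfies
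$$x'\hat\Sigma x\ge\big(1-C\sqrt{n/T}\big)\,x'\Sigma x\ge\sigma^2+c_4/2.$$
So the top $R$ eigenvalues of $\hat\Sigma$ are at least $\sigma^2+c_4/2$.

Every eigenvalue discarded by the algorithm is thus at distance at least $\min(g,c_4)/2$ from $[\ell+g,\sigma^2]$. Since $Q'u=0$ for each column $u$ of $\mathcal U$, (5) holds with $\min(g,c_4)$ in place of $g$. Moreover $\|\Sigma^{1/2}u\|^2=u'K^{-1}u\le\sigma^2$, so the right side of (5) is at most $C(\sqrt{\|\Sigma\|n/T}+\varepsilon)$. The remaining steps of the last two proofs are unchanged. ∎

## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48, 569–579.

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica*, 59, 817–858.

Banna, M., Merlevède, F., and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. *Random Matrices: Theory and Applications*, 5. arXiv:1504.05834.

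Bhatia, R. (1997). *Matrix Analysis*. Springer.

Brownlees, C., Guðmundsson, G. S., and Lugosi, G. (2022). Community detection in partial correlation network models. *Journal of Business & Economic Statistics*, 40, 216–226. Our references are to the main text and Appendix A of the version dated May 6, 2020.

Chung, F. and Radcliffe, M. (2011). On the spectra of general random graphs. *Electronic Journal of Combinatorics*, 18, P215.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1–46.

Guðmundsson, G. S. and Brownlees, C. (2021). Detecting groups in large vector autoregressions. *Journal of Econometrics*, 225, 2–26.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, F. and Li, Y. (2020). Moment bounds for large autocovariance matrices under dependence. *Journal of Theoretical Probability*, 33, 1445–1492.

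Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 215–237.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A., and Sanna Passino, F. (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Merlevède, F., Peligrad, M., and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151, 435–474.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *Advances in Neural Information Processing Systems*, 26.

Rohe, K., Chatterjee, S., and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics*, 39, 1878–1915.

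Schaub, M. T., Segarra, S., and Tsitsiklis, J. N. (2020). Blind identification of stochastic block models from dynamical observations. *SIAM Journal on Mathematics of Data Science*, 2. arXiv:1905.09107.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 262–270.
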